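# Exact worst-case performance of sample-based stochastic economic MPC beyond expected costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under turnpike assumptions, stochastic economic MPC with an expected stage cost stays near-optimal when the state distribution is replaced by one measured sample. We determine how far this extends when the expectation of a cost in $[0,1]$ is replaced by a weakly continuous functional of its distribution that preserves constants. For non-randomized feedback, under a uniform turnpike property and continuity of the value function, we compute the exact worst-case averaged performance of long-horizon MPC that replans from $M$ sample paths. It does not depend on $M$, and it is optimal only for the expectation. For the other functionals that are concave under mixtures, we also consider strictly dissipative problems with a small linear dissipation rate. There, the worst-case number of paths needed for a small fixed loss is proportional to the range of the storage function, whatever the state dimension.

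## I. INTRODUCTION

Schießl, Ou, Faulwasser, Baumann and Grüne [1] derive near-optimality of stochastic economic Model Predictive Control (MPC) from a distributional turnpike property. They first analyze an abstract algorithm that knows the distribution of the closed-loop state. They then show that restarting from a single measured state gives the same cost. Both steps are developed further in [2], again for expected costs.

For risk measures, it is observed in [3] that the second step fails in general. The remedy proposed there is to freeze a parameter of the risk measure, at the price of an error that depends on the distance to the optimal parameter. This leaves open what the unmodified algorithm achieves, and whether several sample paths can stand in for the distribution.

We answer both questions for stage costs $\Phi(\nu)$, where $\nu$ is the law of a cost in $[0,1]$ and $\Phi$ is weakly continuous with $\Phi(\delta_z)=z$. Controls are non-randomized feedbacks, and we assume a uniform turnpike property and continuity of the value function. Fix any number $M$ of paths and a bound $s\in(0,1)$ on the optimal stationary cost. As the horizon tends to infinity, the worst-case averaged closed-loop cost equals

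- $s$, if $\Phi$ is the expectation;
- the maximum of $\Phi$ over all laws with *mean* at most $s$, if $\Phi$ is concave under mixtures;
- the global maximum of $\Phi$, in every other case.

So no ensemble size works for all problems unless $\Phi$ is the expectation. For concave $\Phi$ we also find how the size must depend on the problem. Under strict dissipativity with a fixed rate and a storage function of range $\tau$, $O(\tau)$ paths suffice for any fixed loss. Our examples show that this order cannot be improved.

In economics, a planner who restarts from the realized state is called naive [5]. It is known that such a planner may wish to repeat a lottery [6] or may never stop gambling [7], and that randomization can change this [8]. Our examples build on these effects, but must produce them for a whole ensemble and in the presence of a turnpike. Upper bounds for replanning from an empirical distribution are known for restless bandits [9]. We know of no earlier exact worst case or matching bounds on the ensemble size for the present problem.

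Section II fixes the setting and Section III the algorithms. Section IV proves the upper and lower bounds, Section V evaluates them for common risk measures, and Section VI concludes.

## II. SETTING AND PRELIMINARIES

### A. Problem formulation

Let $\mathcal X,\mathcal W$ be Borel spaces and $\mathcal U$ a compact metric space. Let $f:\mathcal X\times\mathcal U\times\mathcal W\to\mathcal X$ and $g:\mathcal X\times\mathcal U\to[0,1]$ be continuous. We consider
$$X(k+1)=f(X(k),U(k),W(k)),\qquad X(0)\sim P,$$
with i.i.d. noise independent of $X(0)$. As in [2], a policy $\pi$ is a sequence of Borel feedbacks, $U(k)=\pi_k(X(k))$. We write $P_k$ for the law of $X(k)$ and $\nu_k$ for the law of $g(X(k),U(k))$.

Let $\mathcal P$ be the set of probability measures on $[0,1]$. It is compact in the Wasserstein distance $d_W$ of order one, and $d_W$ is at most the total variation distance $d_{TV}$. We write $\langle c,\nu\rangle=\int c\,d\nu$ and denote the mean of $\nu$ by $m(\nu)$.

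Throughout, $\Phi:\mathcal P\to\mathbb R$ is continuous and satisfies $\Phi(\delta_z)=z$. We fix a concave nondecreasing modulus of continuity $\omega$ of $\Phi$ with respect to $d_W$. Concavity of $\Phi$ always refers to mixtures of laws. The optimal control problem is
$$V_N(P):=\inf_\pi J_N(P,\pi),\qquad J_N(P,\pi):=\sum_{k=0}^{N-1}\Phi(\nu_k).\tag{1}$$
The expected cost of [1] is the case $\Phi=m$.

### B. Turnpike and dissipativity

A stationary pair is a feedback together with a state law $P^s$ that it leaves invariant. Let $\nu^s$ be its cost law, and put $\ell^s:=\Phi(\nu^s)$, $\hat J_N:=J_N-N\ell^s$ and $\hat V_N:=V_N-N\ell^s$. We use the usual comparison classes $\mathcal K_\infty$ and $\mathcal L$.

**Assumption 1.** Problem (1) has a minimizer for all $P$ and $N$. There are a stationary pair and a metric $d$ on the state laws with the following properties.

(i) *Optimal operation:* $\liminf_{K\to\infty}\frac1K\hat J_K(P,\pi)\ge0$ for all $P,\pi$.

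(ii) *Turnpike:* there is $\vartheta\in\mathcal L$ such that for all $P,N,L$ and each optimal policy, $d(P_k,P^s)\le\vartheta(L)$ for all but at most $L$ indices $k\in\{0,\dots,N\}$.

(iii) *Continuity:* for all $N$ and all $P$ in a fixed ball around $P^s$,
$$|V_N(P)-V_N(P^s)|\le\gamma(N,d(P,P^s)),$$
where $\gamma(N,r)\to0$ as $N\to\infty$ and $r\to0$.

This is the finite-horizon part of [1, Assumption 12], with $\vartheta$ independent of $P$ and with (i) in the averaged form of [3]. Our counterexamples will also satisfy the remaining conditions of that assumption.

**Definition 2 (Dissipativity).** Let $\rho\in\mathcal K_\infty$ be convex and $\tau\ge1$. The problem is *$(\rho,\tau)$-dissipative* if, for all $P,\pi,K$,
$$\hat J_K(P,\pi)\ge\sum_{k=0}^{K-1}\rho\big(d_W(\nu_k,\nu^s)\big)-\tau .$$

This is the summed form of a dissipation inequality that is strict in the cost law and has a storage function with values in $[0,\tau]$.

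### C. Dynamic programming

Since $P_k$ and $\pi_k$ determine $P_{k+1}$ and $\nu_k$, problem (1) is a deterministic problem on the state laws. Hence
$$V_N(P)\le J_k(P,\pi)+V_{N-k}(P_k),\tag{2}$$
with equality if $\pi$ is optimal. The next lemma follows the deterministic argument of [4].

**Lemma 3.** Under Assumption 1 there are numbers $\delta(N)\to0$ such that, for all large $N$ and all $P$,
$$V_N(P)\le V_{N-1}(P)+\ell^s+\delta(N).$$

*Proof.* Take an optimal policy for horizon $N-1$ and put $L=\lfloor N/2\rfloor$. There is $k\le L$ with $d(P_k,P^s)\le\vartheta(L)$. By (2),
$$V_N(P)-V_{N-1}(P)\le V_{N-k}(P_k)-V_{N-k-1}(P_k).$$
For large $N$, replacing $P_k$ by $P^s$ changes the right-hand side by at most
$$\delta(N):=2\sup\{\gamma(n,r):n\ge N/2-1,\ r\le\vartheta(L)\}.$$
Applying the stationary feedback once gives $V_{N-k}(P^s)\le\ell^s+V_{N-k-1}(P^s)$. ∎

Whenever $\delta(N)$ appears below, $N$ is large enough for this lemma. We use two standard facts.

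- By the Hahn–Banach theorem, a continuous concave function on $\mathcal P$ is the infimum of its majorants $\langle c,\cdot\rangle$ with $c\in C[0,1]$. In particular, a concave $\Phi$ satisfies $\Phi\ge m$, because each such $c$ has $c(z)\ge z$.
- The minimum over $\mathcal U$ of a bounded continuous function on $\mathcal X\times\mathcal U$ is continuous and is attained by a Borel selector; see [10, Section 7.5].

**Lemma 4.** If $\Phi$ is concave, then $V_N$ is an infimum of maps $P\mapsto\int v\,dP$ with $v$ bounded and continuous. In particular, $\mathbb E[V_N(\hat P)]\le V_N(\mathbb E\hat P)$ for every random law $\hat P$.

*Proof.* Write each $\Phi(\nu_k)$ as an infimum over majorants $\langle c_k,\cdot\rangle$ and exchange the infima. For fixed $c_0,\dots,c_{N-1}$, the minimum over $\pi$ is $\int v_0\,dP$, where $v_N=0$ and
$$v_k(x)=\min_u\{c_k(g(x,u))+\mathbb E\,v_{k+1}(f(x,u,W))\}.\qquad∎$$

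## III. STOCHASTIC MPC ALGORITHMS

Both algorithms start from a state $x_0$.

> **Algorithm 1 (exact distribution).** For $j=0,1,\dots$
> 1. Let $P$ be the law of $X(j)$.
> 2. Find a minimizer $\pi^*$ of (1).
> 3. Apply $U(j)=\pi_0^*(X(j))$.

> **Algorithm 2 ($M$ sample paths).** Run copies $X^1,\dots,X^M$ with independent noises. For $j=0,1,\dots$
> 1. Set $\hat P_j=\frac1M\sum_i\delta_{X^i(j)}$.
> 2. Find a minimizer $\pi^*$ of (1) for $P=\hat P_j$.
> 3. Apply $U^i(j)=\pi_0^*(X^i(j))$ to every copy.

One may think of $X^1$ as the plant and of the other copies as simulations. The case $M=1$ is the implementable algorithm of [1]–[3].

The minimizer is selected so that $\pi_0^*(x)$ is a measurable function of $(j,\hat P_j,x)$. Let $\hat\nu_j$ be the empirical law of the $M$ costs $g(X^i(j),U^i(j))$. By symmetry, each of them has law $\nu_j^{cl}:=\mathbb E\hat\nu_j$. The averaged performance of Algorithm 2 is
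$$\bar J_{M,N}:=\limsup_{K\to\infty}\frac1K\sum_{j=0}^{K-1}\Phi(\nu_j^{cl}).$$

As noted in [3], the analysis of the abstract algorithm does not need the expectation. We record this for comparison.

**Theorem 5.** Under Assumption 1, the averaged cost of Algorithm 1 is at most $\ell^s+\delta(N)$, for every $\Phi$.

*Proof.* Let $P_j$ be the closed-loop laws. By (2) and Lemma 3, the stage cost at time $j$ is
$$V_N(P_j)-V_{N-1}(P_{j+1})\le V_{N-1}(P_j)-V_{N-1}(P_{j+1})+\ell^s+\delta(N).$$
Sum over $j$ and use that $V_{N-1}$ is bounded. ∎

Any loss that remains for Algorithm 2 as $N\to\infty$ is therefore caused by sampling.

## IV. PERFORMANCE ESTIMATES

### A. Upper bounds for concave costs

For concave $\Phi$ and $s\ge0$, define
$$\Psi(s):=\max\{\Phi(\nu):\nu\in\mathcal P,\ m(\nu)\le s\}.$$
This function is nondecreasing, concave and, by compactness, upper semicontinuous. Hence it is continuous. On $(0,1)$ we have $\Psi(s)\ge s$, with equality everywhere if and only if $\Phi=m$.

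**Theorem 6.** Let $\Phi$ be concave and let Assumption 1 hold. For every $M$,
$$\limsup_{K\to\infty}\frac1K\sum_{j=0}^{K-1}\mathbb E\,\Phi(\hat\nu_j)\le\ell^s+\delta(N),\tag{3}$$
and $\bar J_{M,N}\le\Psi(\ell^s+\delta(N))$.

*Proof.* Let $\mathcal F_j$ be generated by all paths up to time $j$. The state law predicted at time $j$ for the next step is $\mathbb E[\hat P_{j+1}|\mathcal F_j]$. By (2) and Lemmas 3 and 4,
$$\begin{aligned}\Phi(\hat\nu_j)&=V_N(\hat P_j)-V_{N-1}(\mathbb E[\hat P_{j+1}|\mathcal F_j])\\&\le V_{N-1}(\hat P_j)-\mathbb E[V_{N-1}(\hat P_{j+1})|\mathcal F_j]+\ell^s+\delta(N).\end{aligned}$$
Taking expectations and summing gives (3). Moreover, $m(\nu_j^{cl})=\mathbb E\,m(\hat\nu_j)\le\mathbb E\,\Phi(\hat\nu_j)$, so $\Phi(\nu_j^{cl})\le\Psi(\mathbb E\,\Phi(\hat\nu_j))$. The second claim follows from (3) and Jensen's inequality for $\Psi$. ∎

Under dissipativity, a large enough ensemble restores near-optimality.

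**Theorem 7.** Let $\Phi$ be concave, $\rho\in\mathcal K_\infty$ convex and $\varepsilon>0$. There is a constant $C=C(\Phi,\rho,\varepsilon)$ such that, for every $(\rho,\tau)$-dissipative problem satisfying Assumption 1,
$$M\ge C\tau\ \text{ and }\ \delta(N)\le1/C\quad\Longrightarrow\quad\bar J_{M,N}\le\ell^s+\varepsilon .$$

*Proof.* We transfer the dissipation inequality to the empirical laws. Reducing a nonlinear functional to finitely many linear ones is a familiar idea in large deviations; compare [11].

*Step 1: finitely many linear costs.* Choose $\eta\in(0,1)$ with $\omega(\rho^{-1}(7\eta))\le\varepsilon$. The function
$$\Theta:=\Phi-\rho(d_W(\cdot,\nu^s))$$
is continuous and concave. There is a finite set $\mathcal C\subset C[0,1]$ with
$$\Theta-\eta\le\min_{c\in\mathcal C}\langle c,\cdot\rangle\le\Theta+2\eta,\tag{4}$$
whose cardinality and sup norms are bounded by numbers $n_0\ge2$ and $B>0$ depending only on $\Phi,\rho,\eta$. Indeed, replacing $\nu^s$ by a point of a fixed finite net of $\mathcal P$ changes $\Theta$ by at most $\eta$. By compactness, each of the resulting functions is within $\eta$ of a finite minimum of its linear majorants.

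*Step 2: one path.* Put $R=\lceil\tau/\eta\rceil$ and $\theta=2\eta/(B^2R)$. For $\mathbf c=(c_0,\dots,c_{R-1})\in\mathcal C^R$, define $h_R=1$ and
$$h_k(x)=\max_u\ e^{-\theta c_k(g(x,u))}\,\mathbb E\,h_{k+1}(f(x,u,W)).$$
Under the maximizing policy started at $x$, we have $h_0(x)=\mathbb E e^{-\theta S}$ with $S=\sum_{k<R}c_k(g(X(k),U(k)))$. Dissipativity and (4) give $\mathbb ES\ge R(\ell^s-2\eta)$. Since $|S|\le BR$, Hoeffding's lemma yields
$$h_0(x)\le e^{-\theta\mathbb ES+\theta^2B^2R^2/2}\le e^{-\theta R(\ell^s-3\eta)}.$$

*Step 3: $M$ coupled paths.* Fix a time $j$. The controls of the paths are coupled, but their noises are independent. Hence
$$\prod_{i=1}^M h_k(X^i(j+k))\cdot\exp\Big(-\theta M\sum_{l<k}\langle c_l,\hat\nu_{j+l}\rangle\Big),\qquad k=0,\dots,R,$$
is a supermartingale. With $Y_{\mathbf c}:=\sum_{k<R}\langle c_k,\hat\nu_{j+k}\rangle$, this gives
$$\mathbb E e^{-\theta MY_{\mathbf c}}\le e^{-\theta MR(\ell^s-3\eta)}.$$
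Summing over $\mathbf c$ and using Jensen's inequality, we obtain
$$\mathbb E\min_{\mathbf c}Y_{\mathbf c}\ge R(\ell^s-3\eta)-\frac{R\ln n_0}{\theta M}.$$
Let $C=\max\{B^2\eta^{-3}\ln n_0,\ \eta^{-1}\}$. Since $R\le2\tau/\eta$, the last fraction is at most $R\eta$ when $M\ge C\tau$. By (4),
$$\frac1R\sum_{k<R}\mathbb E\,\Theta(\hat\nu_{j+k})\ge\ell^s-6\eta .$$

*Step 4: conclusion.* Apply this to consecutive windows and compare with (3). The upper time average of $\mathbb E\,\rho(d_W(\hat\nu_j,\nu^s))$ is at most $6\eta+\delta(N)\le7\eta$. By convexity, that of $d_W(\nu_j^{cl},\nu^s)$ is at most $\rho^{-1}(7\eta)$. Concavity of $\omega$ proves the claim. ∎

### B. Lower bound for concave costs

All our examples have finite $\mathcal X,\mathcal U,\mathcal W$ and use $d=d_{TV}$. Put $d_k:=d_{TV}(P_k,P^s)$. We call such a problem *regular* if there is $C_0$ such that:

(a) for each $r\in(0,1)$ there are $c_r,C_r>0$ with $\hat J_K(P,\pi)\ge c_r\,\#\{k<K:d_k>r\}-C_r$ for all $P,\pi,K$;

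(b) $\hat J_K(P,\pi)\ge-C_0d_0$ for all $P,\pi,K$;

(c) one policy satisfies $\hat J_K(P,\pi)\le C_0\,\omega(d_0)$ for all $P,K$;

(d) $\liminf_{K\to\infty}\hat J_K(P,\pi)\ge0$ for all $P,\pi$.

Condition (d) is the non-averaged optimal operation required in [1].

**Lemma 8.** A regular problem satisfies Assumption 1. Parts (ii) and (iii) also hold on the infinite horizon for $\hat J_\infty:=\limsup_K\hat J_K$.

*Proof.* On a finite horizon there are finitely many policies, so minimizers exist. Part (i) follows from (d).

By (c), optimal policies on any horizon $N\le\infty$ have shifted cost at most $C_0\omega(1)$. By (a), the number of indices with $d_k>r$ is then bounded by a function of $r$ alone. This gives (ii).

Finally, (b) and (c) give $|\hat V_N(P)|\le C_0(d_0+\omega(d_0))$. In particular $\hat V_N(P^s)=0$, and (iii) follows. ∎

The construction needs a short code. The collision estimate in the following proof is the one behind the leftover hash lemma [12].

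**Lemma 9.** Let $\Lambda$ be a finite set, $\eta\in(0,1)$, and $n,T_0\in\mathbb N$ with $T_0\ge\eta^{-2}\ln|\Lambda|$. Put $T=nT_0$. There are words $\xi_\lambda\in\mathbb Z_n^T$, $\lambda\in\Lambda$, with two properties.

1. Each word contains each symbol exactly $T_0$ times.
2. If $\lambda$ has a law $p$ with $\max_\lambda p_\lambda\le2\eta$, then the laws $p^{(t)}$ of $\xi_\lambda(t)$ satisfy $\frac1T\sum_{t=1}^Td_{TV}(p^{(t)},\mathrm{unif})\le\sqrt{n\eta}$.

*Proof.* Draw independent uniform words of length $T_0$. By Hoeffding's inequality, two of them agree in more than a fraction $1/n+\eta$ of the positions with probability at most $e^{-2\eta^2T_0}\le|\Lambda|^{-2}$. So some choice has no such pair.

Replace each word $\xi$ by the concatenation of $\xi,\xi+1,\dots,\xi+n-1$. This gives property 1 and preserves the fractions of agreement. Therefore
$$\frac1T\sum_t\|p^{(t)}-\mathrm{unif}\|_2^2=\frac1T\sum_t\|p^{(t)}\|_2^2-\frac1n\le\sum_\lambda p_\lambda^2+\eta\le3\eta .$$
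Property 2 follows from $d_{TV}\le\frac{\sqrt n}2\|\cdot\|_2$ and the Cauchy–Schwarz inequality. ∎

**Theorem 10.** Let $\Phi$ be concave, $s\in(0,1)$ and $s<A<\Psi(s)$. There are $\kappa,C_1>0$, depending only on $\Phi,s,A$, with the following property. For every $M$ there are a regular problem and an initial state such that

- $\ell^s=s$, and the problem is $(\rho,C_1M)$-dissipative with $\rho(r)=\kappa r$;
- $\bar J_{M,N}\ge A$ for all $N\ge C_1M$ and every selection of minimizers.

*Proof.* *Step 1: parameters.* By continuity of $\Psi$ and $\Phi$, there is a law $\nu_*=\frac1n\sum_{i\in\mathbb Z_n}\delta_{z_i}$ with $m(\nu_*)<s$ and $\Phi(\nu_*)>A$. Fix $A'\in(A,\Phi(\nu_*))$, then $\eta\in(0,1)$ with $\omega(\sqrt{n\eta})\le\Phi(\nu_*)-A'$, and a prime $q\ge1/\eta$. Put $\kappa=\frac12\min\{A-s,1-s\}$.

Let $\Lambda$ be the set of one-dimensional subspaces of $\mathbb F_q^{M+1}$, called *labels*. A *menu* is the set of labels in a subspace of dimension $M$. Then:

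- any $M$ menus have a common label;
- each label lies in a fraction $(q^M-1)/(q^{M+1}-1)\le\eta$ of the menus.

Take the words of Lemma 9 for the least admissible $T_0$ such that $TA'\ge(T+1)A$. Since $|\Lambda|\le q^{M+1}$, we have $T=O(M)$. Property 2 gives
$$\sum_{t=1}^T\Phi\Big(\sum_\lambda p_\lambda\delta_{z_{\xi_\lambda(t)}}\Big)\ge TA'\qquad\text{whenever }\max_\lambda p_\lambda\le2\eta.\tag{5}$$

*Step 2: the system.* Put $T'=\lceil8(T+1)/(1-s)\rceil$ and $\mathcal U=\Lambda\cup\{\text{stop}\}$.

| State | Cost $g$ | Successor |
|---|---|---|
| menu $H$ | $s$ | $(u,1)$ if $u\in H$, otherwise $e_1$ |
| run state $(\lambda,t)$, $1\le t\le T$ | $z_{\xi_\lambda(t)}$ | $(\lambda,t+1)$, or a uniformly random menu if $t=T$ |
| exit state $e_t$, $1\le t\le T'$ | $1$ | $e_{t+1}$, or $o$ if $t=T'$ |
| rest state $o$ | $s$ | $o$ |

Moving to $e_1$ is called stopping. We take $P^s=\delta_o$, so $\ell^s=s$.

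*Step 3: dissipativity and regularity.* Fix $P$ and $\pi$. Let $y_k$ be the mass of the menu and run states at time $k$, and $y_k'$ that of the exit states. Then $y_k$ is nonincreasing and $d_k=y_k+y_k'$. We claim that
$$\hat J_K(P,\pi)\ge\kappa\sum_{k<K}y_k+(1-s)\sum_{k<K}y_k'-8(T+1)y_0.\tag{6}$$

A *round* is a visit to a menu together with the run that follows it, if any. A run under way at time $0$ also counts as a round. Let $a_j$ and $b_j$ be the probabilities of being at a menu at time $j$ and, respectively, starting a run or stopping.

At each time, condition on whether the state is at rest, in the exit, or in a round. In the last case, also condition on the starting time of the round and on whether it contains a run. By concavity, $\Phi(\nu_k)-s$ is at least the weighted sum of its values at the conditional cost laws. The rest state contributes $0$ and the exit contributes $(1-s)y_k'$. We subtract $\kappa$ for every step spent in a round and sum the contributions round by round.

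For $j\ge1$, all menus are equally likely at time $j$. So a run with a given label is chosen with probability at most $\eta(a_j+b_j)$. If $a_j\ge b_j$ and $a_j>0$, then (5) applies to the conditional law of the label. If these runs also end before time $K$, their rounds contribute at least
$$a_j\big(T(A'-s)-\kappa(T+1)\big)\ge0.$$

Any other round contributes at least $-2(T+1)$ per unit of mass, since $\Phi\ge0$. Each such round belongs to one of four classes:

- rounds present at time $0$;
- rounds cut off at time $K$;
- rounds that stop;
- rounds whose run is chosen at a time $j$ with $a_j<b_j$.

Each class has total mass at most $y_0$; for the last two, use $\sum_jb_j\le y_0$. This proves (6).

It follows that $\hat J_K\ge\kappa\sum_{k<K}d_k-8(T+1)d_0$. This gives (a) and (b). Since $d_W(\nu_k,\delta_s)\le d_k$, it also gives $(\rho,8(T+1))$-dissipativity.

The policy that always stops has $d_k\le d_0$ for all $k$, and $d_k=0$ for $k>T+T'$. This gives (c).

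For (d), if $y_k\not\to0$, then (6) gives $\hat J_K\to\infty$. Otherwise the mass $y_0$ eventually stops, so $\sum_ky_k'\ge T'y_0$. Then (d) follows from (6) and the choice of $T'$.

*Step 4: the closed loop.* Start at a menu and let $N>T'$. Suppose all $M$ paths are at menus. By property 1 of the words,
$$\hat V_{N-1}(\delta_{(\lambda,1)})=T(m(\nu_*)-s)+\hat V_{N-1-T}(\text{uniform menu})=:v_{\rm run}$$
does not depend on $\lambda$. Stopping at the next menu shows that
$$v_{\rm run}<T'(1-s)=\hat V_{N-1}(\delta_{e_1})=:v_{\rm stop}.$$

If the first feedback stops a mass $b$, then by Lemma 4 the remaining shifted cost is at least $(1-b)v_{\rm run}+b\,v_{\rm stop}$. Choosing a label common to the $M$ menus attains $v_{\rm run}$. Hence every minimizer has $b=0$.

By induction, no path ever stops, and all paths visit the menus together every $T+1$ steps. In every round after the first, the menu of path $1$ is uniform. Its label therefore takes each value with probability at most $\eta$. By (5), the closed-loop cost of the round is at least $TA'\ge(T+1)A$. Since $T,T'=O(M)$, a suitable $C_1$ exists. ∎

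The planner can keep $M$ samples on a common label, and a run on one known label shows no risk. The label of the plant is nevertheless random, so the plant does bear the risk.

For fixed $\rho$ and $\varepsilon$, let $M^*(\tau)$ be the least positive integer such that every $M\ge M^*(\tau)$ guarantees $\limsup_N\bar J_{M,N}\le\ell^s+\varepsilon$ on all $(\rho,\tau)$-dissipative problems satisfying Assumption 1.

**Corollary 11.** Let $\Phi\ne m$ be concave. There are $\kappa,\varepsilon_0>0$ such that, for $\rho(r)=\kappa r$ and each $\varepsilon\in(0,\varepsilon_0)$, there are $c,C>0$ with
$$c\,\tau\le M^*(\tau)\le C\tau\qquad\text{for all }\tau\ge1.$$

*Proof.* The upper bound is Theorem 7. For the lower bound, choose $s\in(0,1)$ and $A$ with $s<A<\Psi(s)$, and put $\varepsilon_0=A-s$. By Theorem 10, every $M\le\tau/C_1$ fails. ∎

### C. Lower bound for non-concave costs

Without concavity, the planner might gain by releasing its paths at different times. The next lemma locates a failure of concavity that cannot be avoided in this way.

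**Lemma 12.** Let $\Sigma$ be the set of laws on a finite subset of $[0,1]$. Suppose $\Phi$ is not concave on $\Sigma$, and let $\nu_+$ maximize $\Phi$ on $\Sigma$. Then there are $\beta\in\Sigma$, a signed measure $\chi$ with $\beta\pm\chi\in\Sigma$, and $a\in\mathbb R$ such that
$$D(w,x):=\Phi\big((1-w)\beta+w\nu_++x\chi\big)-\Phi(\beta)-ax$$
is positive on the triangle $\{w\ge0,\ |x|\le1-w\}$, except at the origin.

*Proof.* Suppose a continuous $\varphi:[0,1]\to\mathbb R$ lies strictly below its chord somewhere. For slopes $a'$ slightly above $\varphi(1)-\varphi(0)$, all minimizers of $\varphi(t)-a't$ are interior. The minimizer sets of different slopes span non-overlapping intervals, so all but countably many are singletons. Hence there are $a'>\varphi(1)-\varphi(0)$ and $t_0\in(0,1)$ with
$$\varphi(t)>\varphi(t_0)+a'(t-t_0)\qquad\text{for }t\ne t_0.\tag{7}$$

*Case 1:* for some $\nu\in\Sigma$, the function $\varphi(t)=\Phi((1-t)\nu+t\nu_+)$ falls below its chord. Then $a'>0$, because $\nu_+$ is a maximizer. With $t_1=\min\{t_0,1-t_0\}$, put
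$$\beta=(1-t_0)\nu+t_0\nu_+,\qquad\chi=t_1(\nu_+-\nu),\qquad a=a't_1.$$
The point $(w,x)$ corresponds to $t=t_0+w(1-t_0)+xt_1$. By (7), $D(w,x)\ge a'w(1-t_0)$, and $D(0,x)>0$ for $x\ne0$.

*Case 2:* $\Phi((1-w)\nu+w\nu_+)\ge(1-w)\Phi(\nu)+w\Phi(\nu_+)$ for all $\nu\in\Sigma$ and $w\in[0,1]$. Apply (7) to any segment on which $\Phi$ falls below its chord. As above, this gives $\beta,\chi,a$ with $D(0,x)>0$ for $0<|x|\le1$. In particular $\Phi(\beta)<\Phi(\nu_+)$, so $D(1,0)>0$. For $w<1$,
$$D(w,x)\ge(1-w)D\big(0,\tfrac x{1-w}\big)+w\big(\Phi(\nu_+)-\Phi(\beta)\big),$$
which is positive away from the origin. ∎

**Theorem 13.** Suppose $\Phi$ is not concave, and let $A<\max\Phi$. For every $M$ there are a regular problem with $\ell^s\le0$ and an initial state such that $\bar J_{M,N}\ge A$ for all large $N$ and every selection of minimizers.

*Proof.* *Step 1: parameters.* By continuity, there is a finite set $S\subset[0,1]$ containing $0$ such that $\Phi$ is not concave on the set $\Sigma$ of laws on $S$, and $\max_\Sigma\Phi\ge A$. Take $\nu_+,\beta,\chi,a$ from Lemma 12.

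On a segment from a minimizer of $\Phi|_\Sigma$ to $\nu_+$, let $\nu_-$ be the last minimizer. Then $\Phi(\nu_-)\le0$ and
$$G(w):=\Phi((1-w)\nu_-+w\nu_+)-\Phi(\nu_-)>0\qquad\text{for }w\in(0,1].$$

Let $D_0>0$ be the minimum of $D$ on the part of the triangle where $|x|\ge1/(4M)$. Choose $0<\eta\le1/(2M)$ with $|a|\eta\le D_0/(8M)$, and an even $n\ge1+2/\eta$.

We need signs $\sigma_\lambda(t)\in\{\pm1\}$ for $1\le\lambda\le n$ and $1\le t\le T$, extended by $0$ for $t\le0$. They must satisfy $\sum_\lambda\sigma_\lambda(t)=0$ and, for all $j\ge0$,
$$\Big|\sum_{t=1}^T\sigma_\lambda(t-j)\Big|\le\eta T,\tag{8}$$
$$\Big|\sum_{t=1}^T\sigma_\lambda(t)\sigma_{\lambda'}(t-j)\Big|\le\eta T\qquad\text{if }(\lambda',j)\ne(\lambda,0).\tag{9}$$

Draw the vectors $\sigma(t)$ independently and uniformly among the sign vectors with sum zero. The sums in (8), and those in (9) with $j\ge1$, are martingales with increments in $[-1,1]$. For $j=0$, the terms of (9) are independent with mean $-1/(n-1)$, which is at most $\eta/2$ in absolute value.

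By the Azuma–Hoeffding inequality, each of the at most $2n^2T$ nontrivial conditions fails with probability at most $2e^{-\eta^2T/8}$. So the signs exist for all large $T$. Fix such a $T$ with
$$TD_0/(8M)>G(1).\tag{10}$$

*Step 2: the system.* The state consists of a mode and a number $z\in S$. The cost is $g=z$, and $\mathcal U=\{\text{wait},\text{go}\}$. At each transition, $z$ is drawn afresh from the law attached to the new mode.

| Mode | Law of $z$ | Next mode |
|---|---|---|
| waiting mode $\lambda$ | $\nu_+$ | a uniform waiting mode under "wait", $(\lambda,1)$ under "go" |
| run mode $(\lambda,t)$, $1\le t\le T$ | $\beta+\sigma_\lambda(t)\chi$ | $(\lambda,t+1)$, or $o$ if $t=T$ |
| rest mode $o$ | $\nu_-$ | $o$ |

We take $P^s=\delta_o\otimes\nu_-$, so $\ell^s=\Phi(\nu_-)$.

*Step 3: regularity.* All shifted stage costs are nonnegative, which gives (b) and (d). The policy that always goes has $d_k\le d_0$ for all $k$, and $d_k=0$ for $k>T$. This gives (c).

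For (a), let $w_k$ and $y_k$ be the masses of the waiting and run modes. Then $\sum_ky_k\le T$, and for $k\ge1$,
$$d_k=w_k+y_k,\qquad\Phi(\nu_k)-\ell^s\ge G(w_k)-\omega(y_k).$$
Given $r$, put $c_r=\frac12\min_{[r/2,1]}G$ and choose $y\in(0,r/2)$ with $\omega(y)\le c_r$. Apart from at most $1+T/y$ indices, $d_k>r$ implies $\Phi(\nu_k)-\ell^s\ge c_r$. This gives (a).

*Step 4: the closed loop.* Start in a waiting mode and let $N\ge T+2$. Suppose all $M$ paths are waiting. The cost of stage $0$ does not depend on the control, so we compare the shifted costs of the later stages.

If all mass waits once and then goes, the signs cancel. The shifted cost is
$$G(1)+T(\Phi(\beta)-\ell^s).\tag{11}$$

Now consider any policy under which some path goes at once. Let $b_{j,\lambda'}$ be the predicted mass that goes at stage $j$ from mode $\lambda'$. These masses sum to at most $1$, and $b_{0,\lambda}\ge1/M$ for some $\lambda$. No mass is at rest in the stages $t=1,\dots,T$, so
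$$\nu_t=(1-w_t)\beta+w_t\nu_++x_t\chi,\qquad x_t:=\sum_{j,\lambda'}b_{j,\lambda'}\sigma_{\lambda'}(t-j),$$
with $|x_t|\le1-w_t$. By (9),
$$\sum_{t=1}^Tx_t\sigma_\lambda(t)\ge T/M-\eta T\ge T/(2M).$$
Hence $|x_t|\ge1/(4M)$ for at least $T/(4M)$ stages. By (8), $|\sum_tx_t|\le\eta T$. Therefore
$$\sum_{t=1}^T\Phi(\nu_t)\ge T\Phi(\beta)-|a|\eta T+\frac{TD_0}{4M}\ge T\Phi(\beta)+\frac{TD_0}{8M}.$$

The remaining shifted stage costs are nonnegative. By (10), this policy is strictly worse than (11). So all paths wait forever, and $\nu_j^{cl}=\nu_+$ for all $j\ge1$. ∎

### D. The exact worst case

Define
$$\Gamma_M(s):=\sup\ \limsup_{N\to\infty}\ \sup\ \bar J_{M,N}.$$
The outer supremum is over all problems that satisfy Assumption 1 with $\ell^s\le s$. The inner one is over initial states and selections of minimizers.

**Theorem 14.** For every $M\in\mathbb N$ and $s\in(0,1)$,
$$\Gamma_M(s)=\begin{cases}\Psi(s)&\text{if }\Phi\text{ is concave},\\ \max_{\mathcal P}\Phi&\text{otherwise.}\end{cases}$$
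The value is the same if only regular problems are admitted. In particular, $\Gamma_M(s)=s$ for all $s\in(0,1)$ if and only if $\Phi$ is the expectation.

*Proof.* For concave $\Phi$, Theorem 6 gives the upper bound. Theorem 10 gives the lower bound if $\Psi(s)>s$, and a one-state problem with $g\equiv s$ gives it otherwise.

For non-concave $\Phi$, the upper bound is trivial and the lower bound is Theorem 13.

The last statement follows because $\max\Phi\ge1>s$, and because $\Psi(s)=s$ on $(0,1)$ exactly when $\Phi=m$. ∎

Together with Theorem 5, this shows that the identity of closed-loop costs in [1, Corollary 7] extends to no other functional in our class.

**Remark 15.** The counterexamples depend on $M$. For concave $\Phi$ and dissipative problems this is unavoidable, by Theorem 7. The lower bounds concern Algorithm 2 with non-randomized feedback. They do not apply to schemes that change the objective, such as the one in [3].

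## V. EXAMPLES

An infimum of expectations is concave under mixtures. This covers the average value-at-risk, the entropic risk measure and the mean–variance cost. For each of them, $\Psi(s)$ is attained by the Bernoulli law with mean $s$. This follows from the bounds
$$\mathrm{AV@R}_\alpha(Z)\le\min\{1,\mathbb EZ/\alpha\},\qquad e^{\theta Z}\le1+(e^\theta-1)Z,\qquad Z^2\le Z,$$
which hold for $Z$ with values in $[0,1]$.

Not every coherent risk measure is concave under mixtures [13]. Consider the mean–semideviation $\mathbb EZ+\theta\,\mathbb E(Z-\mathbb EZ)_+$. The laws $\frac14\delta_0+\frac34\delta_{1/2}$ and $\frac34\delta_{1/2}+\frac14\delta_1$ both have semideviation $3/32$, while their midpoint has $2/32$. So this functional is not concave for any $\theta>0$.

Theorem 14 gives the following values for every $M$.

| Stage cost | Worst case $\Gamma_M(s)$ |
|---|---|
| $\mathbb EZ$ | $s$ |
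| $\mathrm{AV@R}_\alpha(Z)$, tail mass $\alpha\in(0,1]$ | $\min\{1,s/\alpha\}$ |
| $\theta^{-1}\ln\mathbb Ee^{\theta Z}$, $\theta>0$ | $\theta^{-1}\ln(1+s(e^\theta-1))$ |
| $\mathbb EZ+\theta\operatorname{Var}Z$, $\theta\in(0,1]$ | $s+\theta s(1-s)$ |
| $\mathbb EZ+\theta\,\mathbb E(Z-\mathbb EZ)_+$, $\theta\in(0,1]$ | $1$ |

For the level $\alpha=0.05$ used in [3], the worst-case ratio between the closed-loop risk and the optimal risk is exactly $20$. For the semideviation, an arbitrarily small weight $\theta$ removes every performance guarantee: the optimal stationary cost can be $0$ while the closed loop comes arbitrarily close to the largest possible cost.

## VI. CONCLUSION

For bounded costs and continuous functionals that preserve constants, we found the exact price of replacing the state distribution by finitely many samples under a uniform turnpike property and continuity of the value function. The price vanishes only for the expectation. For concave functionals it is given by an explicit static maximization, and under strict dissipativity $O(\tau)$ paths make it small, an order that is sharp. The worst case under randomized feedback remains open, as does the number of paths needed for non-concave functionals.
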